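# The price of a fast response in a neuron driven by Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations indicate that 1/f noise makes a leaky integrate and fire neuron respond to a step almost as quickly as static noise does, at the price of a large spike count Fano factor. We determine how low this price can be. The neuron has a refractory period and receives a superthreshold step plus Gaussian noise of fixed variance and arbitrary spectrum, with the total current rectified. Its response time is the time by which a fraction p of an ensemble has fired. For p ≤ 0.21 we prove a speed limit, which static noise attains if spontaneously active neurons have time to fire again. Under this condition, the smallest peak Fano factor compatible with a lag δ behind static noise scales as δ^(−1/2) when δ → 0. We obtain the exact prefactor in the weak noise limit, where it is approached by a narrow-band rhythm. Lorentzian noise costs at least c/δ, and 1/f noise with a fixed upper cut-off at least exp(c/δ). For spectra with at most Lorentzian tails, the δ^(−1/2) bound persists at all long counting times, on average over any rectangle of bias and noise amplitudes. Finally, for sufficiently subthreshold amplitudes, we construct a non-Gaussian noise with a Gaussian histogram that is faster than static noise and whose Fano factor tends to zero.

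## I. INTRODUCTION

Slow noise both helps and harms a population of neurons. It holds some of them near threshold, so that the population reacts quickly to a stimulus [1,2]. It also makes their spike counts unreliable [1,3]. Any detector that exploits ambient noise faces the question of how much of the harm is unavoidable.

Sobie, Babul and de Sousa [1] studied both effects in the leaky integrate and fire (LIF) model. Among the spectra they simulated, static noise gave the fastest response and 1/f noise was nearly as fast. Both produced Fano factors that kept growing with counting time. For the non-leaky, unrectified model, they showed that the long time Fano factor is proportional to the noise power at zero frequency. This formula suggests a way around their trade-off, since a noise can be slow and still have no power at zero frequency.

Deciding the matter requires bounds that hold for all spectra. The closest earlier theories treat slow Lorentzian noise by quasi-static approximations [3,4], or general spectra by weak noise expansions [5]. For level crossings of Gaussian processes there are general variance bounds [6] and exact formulas [7], but crossings lack the memory that a reset creates. We know of no earlier bound connecting the response time of the LIF model to its Fano factor.

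Here we prove such bounds, together with matching examples. They concern the early responders (at most 21% of the ensemble) in the limit of small lag δ behind the Gaussian speed limit. When static noise attains that limit, the least possible peak Fano factor is of order δ^(−1/2). By this measure, 1/f noise with a fixed upper cut-off is exponentially far from optimal.

Section II defines the model. Section III bounds the Fano factor in terms of a single spectral parameter β. Section IV bounds the response time in terms of β, derives our main result, Eq. (16), and shows that Gaussianity is essential. Section V concludes, and two appendices contain the auxiliary proofs.

## II. THE LIF MODEL

We measure time in units of RC and voltage in units of the threshold:

$$\frac{dV}{dt}=-V+I(t),\qquad I(t)=\big[\mu\,\mathbf 1_{t>0}+\sigma\eta(t)\big]_+ . \tag{1}$$

Here μ > 1, σ > 0 and [y]₊ = max(y,0). We read the step function in Eq. (2) of Ref. [1] as this rectification, in keeping with the description given there. When V reaches 1 the neuron spikes, and V is held at 0 for a time τ_r > 0. The step simulations of Ref. [1] correspond to μ ≈ 1.004, σ ≈ 0.301 and τ_r ≈ 0.338, with RC = 7.93 ms.

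### A. Noise with an arbitrary spectrum

A *Gaussian noise* will mean a centered, stationary, measurable Gaussian process with correlation function ρ(s) = ∫cos(ωs) S(dω), where S is any symmetric probability measure. The fraction of its variance that the membrane filters out is

$$\beta^2=\int\frac{\omega^2}{1+\omega^2}\,S(d\omega). \tag{2}$$

Static noise has β = 0. Since 1 − cos ωs ≤ min(2, ω²s²/2),

$$\langle[\eta(s)-\eta(0)]^2\rangle\le(4+s^2)\beta^2 . \tag{3}$$

Below, Z is a standard normal variable. The positive constants c and C may depend on the fixed parameters, but in lower bounds they never depend on S.

### B. Comparison and quasi-static properties

A constant current produces the firing rate

$$r(I)=\Big[\tau_r+\ln\frac{I}{I-1}\Big]^{-1}\quad(I>1),\qquad r(I)=0\quad(I\le1).$$

Let N(t) count the spikes in (0,t]. Appendix A proves two properties of this count.

*Comparison.* Increasing a non-negative current cannot decrease N(t). Changing the initial state changes N(t) by at most one.

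*Quasi-static limit.* For every ε > 0, if β is small enough and t is large enough, then

$$\Big\langle\Big[N(t)-\int_0^t r(\mu+\sigma\eta(s))\,ds\Big]^2\Big\rangle^{1/2}\le\varepsilon t . \tag{4}$$

This holds uniformly in the spectrum, in the possibly random initial state, and in (μ,σ) on compact sets.

## III. FANO FACTOR UNDER SLOW GAUSSIAN NOISE

In this section the neuron starts from V(0) = 0. We write

$$F(t)=\frac{\operatorname{Var}N(t)}{\langle N(t)\rangle},\qquad F_{\max}=\sup_{t>0}F(t),$$

with 0/0 = 0. Since N(t) ≤ 1 + t/τ_r, also F(t) ≤ 1 + t/τ_r. We need the constants

$$\bar r=\langle r(\mu+\sigma Z)\rangle,\quad a=\langle Z\,r(\mu+\sigma Z)\rangle^2>0,\quad a'=\operatorname{Var}r(\mu+\sigma Z)-a,$$

and

$$c_*=\max_{x>0}\frac{2(1-\cos x)}{x}=1.449\ldots,$$

where the maximum is attained at x_* ≈ 2.33 < π.

### A. A lower bound on the peak

The Hermite expansion writes the correlation function of r(μ+ση) as Σ_{n≥1} aₙρⁿ, with aₙ ≥ 0, a₁ = a and Σ_{n≥2} aₙ = a′. Each ρⁿ is positive definite, so

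$$a\,\Sigma(t)\le\operatorname{Var}\int_0^t r(\mu+\sigma\eta)\,ds\le a\,\Sigma(t)+a't\int_{-\infty}^{\infty}\rho^2\,ds . \tag{5}$$

Here

$$\Sigma(t)=2\int_0^t(t-s)\rho(s)\,ds=\int\frac{2(1-\cos\omega t)}{\omega^2}\,S(d\omega)$$

is the filter function integral of Ref. [1].

**Result 1.** *As b → 0, uniformly over Gaussian noises with β ≤ b,*

$$F_{\max}\ge[1-o(1)]\,\frac{c_*a}{\bar r\,b}. \tag{6}$$

To prove this, fix ε > 0. By Eq. (2), the frequencies |ω| > ε have total weight at most (1+ε⁻²)b², which tends to zero. Move this weight to ω = 0. The resulting measure has second moment at most (1+ε²)b².

The function y ↦ cos(min(√y,π)) is convex, non-increasing and nowhere above cos √y. Jensen's inequality, followed by ε → 0, therefore gives

$$\rho(s/b)\ge\cos s-o(1),\qquad 0\le s\le\pi .$$

At t = x_*/b it follows that Σ(t) ≥ [c_* − o(1)]t/b. By Eq. (4), replacing N(t) with the integrated rate changes its mean and standard deviation by o(t). The left side of Eq. (5) now gives Eq. (6).

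The same use of Eqs. (4) and (5) shows that, for small β and large t,

$$F(t)\ge ct\quad\text{if }\rho\ge\tfrac12\text{ on }[0,t]. \tag{7}$$

### B. A slow rhythm matches the bound

**Result 2.** *For every ε > 0 there are a smooth Gaussian noise ζ with ⟨ζ′²⟩ = 1 and a constant C_ε, both independent of the neuron, such that η(t) = ζ(bt) has β ≤ b and*

$$F_{\max}\le\frac{(c_*+\varepsilon)a+C_\varepsilon a'+o(1)}{\bar r\,b}\qquad(b\to0). \tag{8}$$

*The estimate is uniform for (μ,σ) in compact sets.*

Take ζ(t) = ∫φ(t−s)dW(s), where W is Brownian motion, φ(s) ∝ χ(s/d)cos s, and χ is a smooth even bump of compact support. As d → ∞, the spectral density concentrates at ω = ±1 and tends uniformly to zero on |ω| ≤ 1/2. Its second moment tends to 1, and a slight rescaling of time makes it exactly 1. Then β ≤ b by Eq. (2).

The kernel 2(1−cos ωt)/ω² is at most c_*t/|ω|, and its integral over ω is 2πt. We use the first fact for |ω| > b/2 and the second for |ω| ≤ b/2. For a large fixed d, this gives Σ(t) ≤ (c_*+ε)t/b at all times. Also ∫ρ² = C_ε/b. Equation (5) thus bounds the variance of the integrated rate.

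It remains to control the error E = N(t) − ∫₀ᵗ r ds at arbitrarily long times. Cut the increments of W into independent pieces of unit length. Only O(1+bt) pieces affect E, and resampling one of them alters the current only on an interval of length O(1/b). Before that interval nothing changes. Within it, the error is o(1/b) in root mean square, by Eq. (4). After it, the count changes by at most one, by comparison.

The Efron–Stein inequality [8] bounds a variance by half the sum of the mean square changes under such resamplings. Hence

$$\operatorname{Var}E\le(1+bt)\,o(b^{-2}).$$

For any fixed ε′ > 0 and all t ≥ ε′/b, this is o(t/b), while ⟨N⟩ = [r̄+o(1)]t. For t ≤ ε′/b we use F ≤ 1 + ε′/(bτ_r). Taking ε′ small proves Eq. (8).

### C. The Fano factor cannot decay at long times

Result 1 leaves open whether a suitable spectrum could make F(t) fall to zero after its peak. We exclude this for a population with any spread of parameters.

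**Result 3.** *Fix a compact rectangle 𝓡 of values (μ,σ) with non-empty interior, and fix Ω < ∞. There are c, b₀ > 0 with the following property. If b ≤ b₀ and a Gaussian noise satisfies β ≤ b and*

$$S(|\omega|>w)\le\Omega/w\quad\text{for all }w>0, \tag{9}$$

*then*

$$\frac1{|\mathcal R|}\int_{\mathcal R}F(t)\,d\mu\,d\sigma\ge\frac cb\qquad\text{for every }t\ge1/b . \tag{10}$$

Condition (9) covers every spectrum cut off at Ω, and every mixture of Lorentzians with rates at most Ω. It allows a gap around zero frequency.

The mechanism is that of a radiometer [9]. The firing rate depends on the noise amplitude, and a record with about bt effective degrees of freedom cannot reveal that amplitude to relative accuracy better than (bt)^(−1/2). We make this precise by a coupling, following Chatterjee's method for lower bounds on fluctuations [10].

Fix θ > 0. Appendix B shows that, for small b and ε = c₁/√(bt) with c₁ small enough, there is a process η̃ on the same probability space as η such that

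$$d_{\rm TV}(\tilde\eta,\eta)\le\tfrac14,\qquad \Pr\Big[\sup_{[0,t]}|(1+\varepsilon)\eta-\tilde\eta|\le3\theta\varepsilon\Big]\ge\tfrac34 . \tag{11}$$

Here d_TV is the total variation distance between the laws.

Let n and s be the mean and standard deviation of N(t) at (μ,σ). Let n′ and s′ be those at (μ−3θεσ, (1+ε)σ). On the event in Eq. (11), the second neuron driven by η receives no more current than the first driven by η̃, so it fires no more spikes.

By Chebyshev's inequality, the second count is below n′ − 3s′ with probability at most 1/9. The first is above n + 3s with probability at most 1/9 + 1/4. The three exceptional probabilities sum to less than one, so

$$n'-n\le3(s+s'). \tag{12}$$

With μ+3θεσ in place of μ−3θεσ, the same argument bounds n − n′.

Next, r̄(μ,σ) is analytic in μ on the whole real line and satisfies ∂_σ r̄ = σ∂²_μ r̄. If ∂_σ r̄ vanished throughout 𝓡, then r̄ would be affine in μ. This is impossible, because r̄ is bounded and strictly increasing. So ∂_σ r̄ ≠ 0 at some interior point. We treat the positive case; the negative case uses the other version of Eq. (12).

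Choose θ so small that, near this point, r̄ increases with σ at a rate bounded below along the lines μ = μ₀ − 3θσ. Parametrize each line by y = ln σ. Equation (12) then relates y to y+h, where h = ln(1+ε). Take a short fixed interval [y₁,y₂], and take c₁ small enough that all points involved stay in this neighborhood. Then

$$6\int_{y_1}^{y_2+h}s\,dy\ \ge\ \int_{y_2}^{y_2+h}n\,dy-\int_{y_1}^{y_1+h}n\,dy\ \ge\ cht .$$

The last step uses Eq. (4), which makes n/t uniformly close to r̄ when b₀ is small.

Integrating over μ₀ and applying the Cauchy–Schwarz inequality gives ∫_𝓡 s² ≥ ch²t² ≥ c′t/b. Since n ≤ 1 + t/τ_r, Eq. (10) follows.

## IV. HOW FAST NEURONS CAN RESPOND TO A STEP

The neuron now starts from rest at time −T₀ and receives only noise until t = 0. Our lower bounds hold for every T₀, and our constructions take T₀ sufficiently large.

Let L be the first spike time after 0, and let t_p be the first time at which Pr(L ≤ t) ≥ p. Define u by Pr(Z > u) = p. We assume

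$$u_0<u<1/\sigma,\qquad u_0=\sqrt{2/\pi}. \tag{13}$$

The first inequality means p < 0.212…. The second says that the reference time below is positive. Put

$$t_p^0=\ln\frac{\mu}{\mu-1+\sigma u},\qquad \kappa=\frac{\sigma u}{2(\mu-1+\sigma u)} .$$

The time t_p⁰ is the latency of a neuron that has equilibrated to the constant noise value u. We call t_p − t_p⁰ the *lag*.

### A. A speed limit for Gaussian noise

**Result 4.** *Under Eq. (13), every Gaussian noise satisfies*

$$t_p-t_p^0\ \ge\ \max\Big\{\frac\kappa2\Big(1-\frac{u_0}{u}\Big)\beta^2,\ \ \kappa\beta^2-C\beta^3\Big\}. \tag{14}$$

We first reduce the passage problem to one random variable. Resets only lower the voltage, so a spike at s ∈ (0,t] requires

$$\int_{-\infty}^{s}e^{s'}\big(\mu\mathbf 1_{s'>0}+\sigma[\eta(s')]_+-1\big)\,ds'\ge0 .$$

The integrand is positive for s′ > 0, so the upper limit can be raised to t. With the probability density k(s) = e^{s−t} on (−∞,t], the condition becomes

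$$X\equiv\int k\,[\eta]_+\,ds\ \ge\ x(t)\equiv\frac{1-\mu+\mu e^{-t}}{\sigma}.$$

The law of X does not depend on t. If t_p is finite, as we may assume, then Pr[X ≥ x(t_p)] ≥ p. Moreover, −ln(1−y) ≥ y shows that the lag is at least (2κ/u)[u − x(t_p)]. It suffices to bound x(t_p) from above.

The variable X is a convex function of the independent standard normal coordinates of η. Any difference of its values has the form ∫kϑ Δη ds with 0 ≤ ϑ ≤ 1. Its Lipschitz constant λ therefore satisfies

$$\lambda^2\le\iint k(s)k(s')[\rho(s-s')]_+\,ds\,ds'\le\iint k(s)k(s')\frac{1+\rho(s-s')}2\,ds\,ds'=1-\frac{\beta^2}2 .$$

Write X in law as g(Z), with g non-negative and non-decreasing. Ehrhard's inequality [11] says that Φ⁻¹(Pr[X ≤ y]) is concave in y, where Φ is the normal distribution function. Hence g is convex. Gaussian isoperimetry [12] says that g is λ-Lipschitz. This representation is standard in the study of convex Gaussian functionals; see also Ref. [13].

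Let m ≤ λ be the slope of a supporting line of g at u. The mean of X is 1/√(2π) for every spectrum, so

$$\frac1{\sqrt{2\pi}}\ge\big\langle[g(u)+m(Z-u)]\,\mathbf 1_{Z>0}\big\rangle=\frac{g(u)-mu}{2}+\frac m{\sqrt{2\pi}} .$$

Since u > u₀ and m ≤ 1 − β²/4, this yields

$$g(u)\le mu+(1-m)u_0\le u-(u-u_0)\beta^2/4 .$$

Continuity of g gives x(t_p) ≤ g(u), which proves the first bound in Eq. (14). Székely and Bakirov found an analogous extremal property of perfect correlation for Gaussian quadratic forms [14].

For the second bound we may assume that β is small and x(t_p) ≥ u/2. Let G = ∫kη ds, a Gaussian variable of variance 1 − β². By Eq. (3), η(s) − G has standard deviation at most β(3+t−s). Markov's inequality then shows that

$$\int k\,|\eta-G|^6\,ds\le\beta^3$$

except with probability O(β³).

On this event X ≤ [G]₊ + √β, so X ≥ u/2 forces G ≥ u/4. For G > 0 we have [−η]₊ ≤ |η−G|⁶/G⁵, and hence X ≤ G + Cβ³. Consequently

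$$p\le\Pr[G\ge x(t_p)-C\beta^3]+C\beta^3 .$$

This gives x(t_p) ≤ u(1−β²/2) + O(β³) and completes the proof.

With the parameters of Ref. [1] and p = 1%, the limit t_p⁰ is 2.8 ms. The static value of 2.5 ms reported there agrees with it to within the 1 ms bins used for their firing rates.

### B. Attaining the limit

Neurons that fire before the step may be caught just after a reset. They do not affect t_p if

$$t_p^0>\frac1{r(\mu+1)}=\tau_r+\ln(1+1/\mu). \tag{15}$$

For the parameters of Ref. [1], Eqs. (13) and (15) both hold when 0.12 ≤ p ≤ 0.21. We show that, under these two conditions, *the noise ζ(bt) of Result 2 has lag at most κb² + O(b³).*

Choose ε > 0 with 1/r(μ+1−2ε) < t_p⁰. Let h = b^(−1/2) and T₀ ≥ h. A sixth moment bound on the integral of |ζ′| over [−√b,√b] shows that σ|η(s)−η(0)| < ε for all |s| ≤ h, except with probability O(b³). On this event, take t ∈ [t_p⁰, t_p⁰+1] and consider two cases.

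If ση(0) ≥ 1−ε, the current after the step exceeds μ+1−2ε. The neuron then fires by time t from any state.

Otherwise the current is below 1 on [−h,0], and no spike occurs there. The neuron then fires by time t whenever

$$G'=\int_{\tau_r-h}^{t}k\,\eta\,ds\ \ge\ x(t).$$

Thus Pr(L ≤ t) ≥ Pr[G′ ≥ x(t)] − O(b³). The Gaussian variable G′ has standard deviation at least √(1−b²) − e^{τ_r−h}. The probability therefore reaches p when x(t) = u(1−b²/2) − Cb³, as claimed.

For static noise, the same two cases give t_p → t_p⁰ as T₀ → ∞. So, under Eqs. (13) and (15), static noise is indeed the fastest Gaussian noise.

### C. The trade-off between speed and reliability

Let F*(δ) be the infimum of F_max over all Gaussian noises whose lag is at most δ for some T₀.

**Result 5.** *Assume Eqs. (13) and (15). There is a finite K′ such that, as δ → 0,*

$$\boxed{\ \frac{K-o(1)}{\sqrt\delta}\le F^*(\delta)\le\frac{K'+o(1)}{\sqrt\delta},\qquad K=\frac{c_*\,a\sqrt\kappa}{\bar r}\ } \tag{16}$$

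*If σ → 0 at fixed μ, p and τ_r, with Eq. (15) remaining valid, one can take K′/K → 1.*

By Eq. (14), a lag of at most δ forces β ≤ [1+o(1)]√(δ/κ). Result 1 then gives the lower bound. Section IV B and Result 2 give the upper bound, with

$$K'/K=1+\varepsilon/c_*+C_\varepsilon a'/(c_*a).$$

The rate r is bounded and differentiable at μ, with r′(μ) > 0. Dominated convergence gives [r(μ+σZ)−r(μ)]/σ → r′(μ)Z in mean square, so a′/a → 0. Letting ε → 0 sufficiently slowly finishes the proof.

Result 3 extends the lower bound to long times. Under Eq. (9), a small lag δ at the chosen operating point forces the average of F(t) over 𝓡 to exceed cδ^(−1/2) for every t ≥ δ^(−1/2). Result 2 shows that this order is also sharp.

The spectra considered in Ref. [1] do much worse. For Lorentzian noise, ρ(s) = e^{−|s|/τ_c} and β² = 1/(1+τ_c). A small lag δ forces τ_c ≥ c/δ. Equation (7) at t = τ_c ln 2 then gives

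$$F_{\max}\ge c/\delta\qquad\text{(Lorentzian)}.$$

For 1/f noise, take the superposition

$$\rho(s)=\frac1\Lambda\int_{\gamma_{\min}}^{\gamma_{\max}}e^{-\gamma|s|}\frac{d\gamma}{\gamma},\qquad\Lambda=\ln\frac{\gamma_{\max}}{\gamma_{\min}},$$

with γ_max fixed. Here β² = Λ⁻¹ln[(1+γ_max)/(1+γ_min)], so a small lag forces Λ ≥ c/δ. For large Λ we have ρ(s) ≥ 1/2 up to s = e^{Λ/4}/γ_max. Equation (7) gives

$$F_{\max}\ge e^{c/\delta}\qquad(1/f\text{ noise}).$$

### D. Non-Gaussian noise escapes the trade-off

Put ū = ⟨Z | Z > u⟩ and t̄_p = ln[μ/(μ−1+σū)]. Since ū > u, we have t̄_p < t_p⁰.

**Result 6.** *Assume Eq. (13) and σū < 1. Every measurable noise whose individual values η(t) are standard normal has t_p ≥ t̄_p. Among such noises there are stationary ones with t_p arbitrarily close to t̄_p, finite F_max, and F(t) = O(1/t).*

The bound is a standard convex comparison [15]. Jensen's inequality gives

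$$p\,[x(t_p)-u]\le\langle[X-u]_+\rangle\le\langle[Z-u]_+\rangle=p(\bar u-u).$$

Thus x(t_p) ≤ ū, which is t_p ≥ t̄_p.

For the construction, choose p′ slightly above p, with corresponding u′ > 0 and ū′. Take a waveform of period ℓ with a uniformly random phase. During an "up" interval of length p′ℓ, it sweeps n times through the values above u′, spending time in proportion to their Gaussian weight. During the rest of the period it sweeps likewise through the values below u′. This noise is stationary and its histogram is exactly Gaussian.

As n → ∞, its integrals over subintervals of an up interval converge uniformly to those of the constant ū′. Before the step the voltage is therefore at most σū′ + o(1) < 1, so there are no spontaneous spikes.

Fix t > t̄_{p′}, and choose h so large that μ(1−e^{−t}) + σū′(1−e^{−h}) > 1. For T₀ ≥ h and large n, the neuron fires by time t whenever [−h,t] lies inside an up interval. This has probability p′ − (h+t)/ℓ, which exceeds p once ℓ is large. We fix ℓ first and then n.

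Finally, a change of phase shifts the counting window by less than ℓ and changes the initial state. By comparison, it changes N(t) by a bounded amount, uniformly in t. So Var N(t) is bounded, while ⟨N(t)⟩ grows linearly because every up interval contains a spike. This proves Result 6.

For the parameters of Ref. [1] and p = 15%, the Gaussian limit is 9.2 ms, whereas t̄_p is 6.0 ms.

## V. CONCLUSIONS

For the early responders specified by Eqs. (13) and (15), the trade-off observed in Ref. [1] holds for every Gaussian spectrum. Coming within a small δ of the static response time costs a peak Fano factor of order δ^(−1/2), and a slow rhythm pays no more than this order. Noise with a 1/f spectrum and fixed upper cut-off pays exponentially more, because it spreads its variance over time scales far longer than priming requires. Result 6 shows that the trade-off comes from the joint Gaussian statistics of the input, and cannot be inferred from its amplitude histogram.

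Three questions remain open. We have not found the exact prefactor at finite σ, or the largest p for which the speed limit holds. Our long time bound is also an average over bias and amplitude, and we have not proved it at each individual operating point.

## APPENDIX A: COMPARISON AND THE QUASI-STATIC LIMIT

After a spike at time s, the next spike occurs at the first time f(s) = t for which

$$\int_{s+\tau_r}^{t}e^{s'-t}I(s')\,ds'=1 ,$$

with f(s) = ∞ if there is none. Because I ≥ 0, the map f is non-decreasing in s and non-increasing in I. The first spike time from a given state is also non-increasing in I. Iteration proves that N is monotone in the current.

From any initial state the first spike lies in [0,f(0)], so the jth lies in [f^{j−1}(0), f^j(0)]. Let N₀(t) count the j ≥ 1 with f^j(0) ≤ t. Then N₀ ≤ N ≤ N₀+1, which proves the second comparison property.

For Eq. (4), fix a block length ℓ. Suppose a sequence of non-negative currents converges in L¹[0,ℓ] to a constant I. If I > 1, the limiting threshold crossings are transversal, so the spike times defining N₀ converge. If I ≤ 1, the voltage after a reset stays below 1 − e^{−ℓ} + o(1), so eventually N₀ = 0. By compactness and continuity of r, we have |N₀(ℓ) − ℓr(I)| ≤ 2 for all currents sufficiently close in L¹ to a constant I in a given bounded set.

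As β → 0, Eq. (3) makes the current on a block approach its initial value in L¹, in probability and uniformly in S. The function r is bounded and uniformly continuous. So the block count differs from the integrated rate by at most 4, with probability tending to one. The difference never exceeds 1 + ℓ/τ_r, so its root mean square is at most 5 for small β.

Summing over blocks bounds the left side of Eq. (4) by 5t/ℓ + 1 + ℓ/τ_r. Taking ℓ large and then t large proves the claim.

## APPENDIX B: CONSTRUCTION OF THE COUPLING

We first show that, under the assumptions of Result 3 and for small b,

$$\Pr\Big[\sup_{[0,t]}|\eta|\le\theta\Big]\ge e^{-Cbt},\qquad t\ge1/b . \tag{B1}$$

Equation (9) gives ⟨[η(s)−η(0)]²⟩ ≤ 4Ω|s|, so η has a continuous version. Consider an interval of length q/b in the root mean square metric of η. By Eq. (3), its diameter is at most q+2b, and it is covered by at most 1+q/y balls of radius y ≥ 3b. For smaller y, at most 1+4Ωq/(by²) balls suffice.

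Dudley's bound [12] controls the expected oscillation by a constant times the integral over y of the square root of the logarithm of this covering number. Here it gives Cq + o(1) as b → 0. For a small fixed q, the oscillation is thus at most θ/2 with probability at least 1/2.

Royen's correlation inequality [16] states that an intersection of symmetric convex sets has centered Gaussian probability at least the product of their probabilities. We apply it to ⌈bt/q⌉ such intervals, requiring on each that the oscillation and the absolute initial value be at most θ/2. This gives Eq. (B1).

Now expand η = Σξ_j e_j in independent standard normals, with almost sure uniform convergence on [0,t] [12]. Retain enough coordinates ξ = (ξ₁,…,ξ_M) that the remainder has supremum norm at most θ with probability at least 3/4. Define the closed convex set

$$B=\Big\{\xi:\ \sup_{[0,t]}\Big|\sum_{j\le M}\xi_je_j\Big|\le\theta\Big\}.$$

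By Anderson's inequality [12], removing the independent remainder cannot decrease the probability of a symmetric convex set. So Pr(ξ ∈ B) ≥ e^{−Cbt}.

Let Π be the Euclidean projection onto 2B, and put U(ξ) = ½ dist(ξ,2B)². Then U is convex, ∇U = ξ − Π(ξ), and its Hessian H satisfies 0 ≤ H ≤ 1 almost everywhere. We define η̃ by keeping the remainder and replacing ξ with

$$\tilde\xi=\xi+\varepsilon\nabla U(\xi)=(1+\varepsilon)\xi-\varepsilon\Pi(\xi).$$

Since Π(ξ) ∈ 2B, the second property in Eq. (11) follows.

The map ξ ↦ ξ̃ is a bi-Lipschitz bijection. By a change of variables, the relative entropy of ξ̃ with respect to ξ is

$$\mathcal D=\Big\langle\varepsilon\,\xi\cdot\nabla U+\tfrac12\varepsilon^2|\nabla U|^2-\ln\det(1+\varepsilon H)\Big\rangle .$$

Gaussian integration by parts gives ⟨ξ·∇U⟩ = ⟨tr H⟩. We also have ln det(1+εH) ≥ (ε−ε²/2) tr H, and |∇U|² ≤ ξ·∇U because 0 ∈ B. Finally, convexity gives ξ·∇U(ξ) ≤ U(2ξ). Therefore

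$$\mathcal D\le\varepsilon^2\langle\xi\cdot\nabla U\rangle\le\varepsilon^2\langle U(2\xi)\rangle=2\varepsilon^2\langle\operatorname{dist}(\xi,B)^2\rangle .$$

Talagrand's inequality [17] bounds the squared quadratic transport distance to the standard Gaussian law by twice the relative entropy. Applied to that law conditioned on B, it gives

$$\langle\operatorname{dist}(\xi,B)^2\rangle\le-2\ln\Pr(\xi\in B)\le2Cbt .$$

Hence 𝒟 ≤ 4Cc₁². For small c₁, Pinsker's inequality d_TV ≤ √(𝒟/2) gives the first property in Eq. (11).
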